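# Lattice Approximation of Totally Unimodular Matrices in More Than Two Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lattice approximation problem asks to split the columns of a matrix into two classes so that given fractional weights are matched as closely as possible in every row. Doerr showed that for totally unimodular matrices an optimal solution can be found in polynomial time. We ask what can be computed for such matrices when there are $c$ classes.

We give a polynomial-time algorithm whose error exceeds the optimum by at most $c-2$. For every fixed $c\ge3$ this is best possible unless P = NP: it is NP-hard to distinguish optimal error $0$ from optimal error at least $c-2$, even for $0,1$ matrices in which the ones of each column are consecutive.

## 1 Introduction and Results

**1.1 Lattice Approximation in $c$ Colors.** Let $A$ be an $m\times n$ matrix and $c\ge2$. A *fractional coloring* is a matrix $P\in[0,1]^{n\times c}$ whose rows sum to one. Its entry $P_{jd}$ is the share of column $j$ of $A$ that should receive color $d$. A *coloring* is an integral fractional coloring. The *error* of a coloring $Z$ is $\|A(P-Z)\|$, where $\|\cdot\|$ denotes the largest absolute value of an entry. The lattice approximation problem in $c$ colors is to find a coloring attaining
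$$\operatorname{lindisc}(A,P):=\min_Z\|A(P-Z)\|.$$
We do not require $Z$ to vanish where $P$ does. This quantity goes back to Doerr and Srivastav [DS03]. For $c=2$ and $P=(p,\mathbf 1-p)$ it is the usual linear discrepancy of $A$ with respect to $p$.

We consider *totally unimodular* matrices, those whose square submatrices all have determinant $-1$, $0$ or $1$. Among them are the *interval matrices*, the $0,1$ matrices in which the ones of each column are consecutive. For these the problem is one of scheduling. Columns are jobs with fixed time intervals, colors are machines, and $AP$ prescribes how many jobs each machine should be running at each time.

In two colors the problem can be solved exactly for all totally unimodular matrices [Doe01]. Our question is how close to the optimum an efficient algorithm can get in $c$ colors.

**1.2 Previous Results.** Doerr [Doe01] imposes integral bounds on the row sums and finds the tightest bounds that can be met fractionally. By the theorem of Hoffman and Kruskal [HK56] they can then be met integrally. He also proves that the optimal error in two colors is at most $1-\frac1{n+1}$, as did Bohman and Holzman [BH05] independently.

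In several special cases additional colors cost little. If $A$ is totally unimodular and all entries of $P$ equal $\frac1c$, the decomposition theorem of Baum and Trotter [BT78] gives error less than $1$. A fast algorithm for interval matrices is in [AHL+11]. If $A$ is the *transpose* of an interval matrix, Tijdeman's solution of the chairman assignment problem [Tij80] gives error less than $2$ for all $P$ and $c$.

Exact solutions, however, are hard to find already for $c=3$. This follows from the NP-hardness of integral two-commodity flow [EIS76], or of three-color discrete tomography [DGM12], by taking for $P$ a solution of the linear relaxation. These reductions separate error $0$ from error at least $1$. They use incidence matrices of graphs, for which the multicolor Beck–Fiala theorem [DS03] bounds the error by an absolute constant. So such matrices cannot give a gap that grows with $c$. A variant of the tomography problem, in which some constraints must hold exactly, was recently approximated with logarithmic one-sided error [BKV26].

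We know of no earlier work on the best additive guarantee for totally unimodular matrices as a function of $c$.

**1.3 Our Contribution.** We determine this guarantee for every $c$.

THEOREM 1.1. *There is a deterministic polynomial-time algorithm that, given a totally unimodular matrix $A$ and a rational fractional coloring $P$ in $c\ge2$ colors, computes a coloring $Z$ with*
$$\|A(P-Z)\|\le\operatorname{lindisc}(A,P)+c-2.$$

For $c=2$ this recovers exact solvability. Our main result is that the loss of one unit per additional color cannot be avoided.

THEOREM 1.2. *Fix $c\ge3$. Given an interval matrix $A$ and a rational fractional coloring $P$ in $c$ colors, it is NP-hard to distinguish between*
$$\operatorname{lindisc}(A,P)=0\qquad\text{and}\qquad\operatorname{lindisc}(A,P)\ge c-2.$$
*This holds even if $AP$ is integral and each row of $P$ has at most two non-zero entries.*

Thus, if load profiles for $c\ge3$ machines can be met exactly, we can efficiently find a schedule that deviates from them by at most $c-2$. Finding one that deviates by at most $c-3$ is NP-hard.

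The two proofs also settle the worst case.

THEOREM 1.3. *Let $c\ge2$. Then $\operatorname{lindisc}(A,P)<c-1$ for all totally unimodular $A$ and all fractional colorings $P$ in $c$ colors. For each $\varepsilon>0$ there are an interval matrix $A$ and such a $P$ with $\operatorname{lindisc}(A,P)>c-1-\varepsilon$.*

The upper bounds, proved in Section 3, combine Doerr's linear programs with known rounding techniques. The lower bounds need a new construction. It starts from Hoffman's tree example (see [Mat99, Proposition 4.11]), in which balancing all sets of siblings forces an unbalanced path. That example is not totally unimodular. We reproduce its effect in an interval matrix by placing the levels of the tree on the arcs of a grid and letting one color control each direction of the grid. Section 4 gives this construction. Section 5 makes it depend on an instance of an NP-hard problem, at the price of one color. The only deep result used is the hardness of label cover.

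## 2 Definitions and Notation

We write $[n]:=\{1,\dots,n\}$. Floors, ceilings, inequalities and the addition of a scalar are applied to matrices entrywise.

All our interval matrices arise as follows. Take a finite linearly ordered set of *points* and a list of *jobs*, each going from a point to a later point. A job *leaves* a set $S$ of points if it starts in $S$ and ends outside. It *enters* $S$ if it starts outside and ends in $S$. A *segment* is a set of consecutive points. The matrix $A$ has a row for each initial segment $S$ and a column for each job, with entry $1$ if the job leaves $S$ and $0$ otherwise.

For $X\in\mathbb R^{n\times c}$, the *outflow* of color $d$ from a set $S$ of points is
$$f_d(X,S):=\sum_{j\text{ leaves }S}X_{jd}-\sum_{j\text{ enters }S}X_{jd}.$$

LEMMA 2.1. *Let $X,X'\in\mathbb R^{n\times c}$.*

*(i) If $X$ and $X'$ have the same outflows at every single point, then $AX=AX'$.*

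*(ii) If $S$ is a union of at most $r$ segments, then $|f_d(X,S)-f_d(X',S)|\le2r\,\|A(X-X')\|$.*

*Proof.* Outflow is additive over disjoint sets, and the outflows from initial segments are the entries of $AX$. This gives (i). For (ii), write $S$ as a disjoint union of at most $r$ segments. Each is the difference of two initial segments. ∎

## 3 Solving the Problem up to $c-2$

**3.1 Rounding.** The theorem of Hoffman and Kruskal [HK56] says that a polytope defined by integral lower and upper bounds on $z$ and $Az$ has integral extremal points if $A$ is totally unimodular. For $J\subseteq[n]$, let $z$ be an extremal point of
$$\{z\mid 0\le z\le\mathbf 1_J,\ \lfloor\tfrac12A\mathbf 1_J\rfloor\le Az\le\lceil\tfrac12A\mathbf 1_J\rceil\}.$$
This polytope contains $\frac12\mathbf 1_J$. The vector $\chi:=2z-\mathbf 1_J$ is $\pm1$ on $J$, vanishes elsewhere, and satisfies $\|A\chi\|\le1$. We call it a *balanced signing* of $J$ (cf. [GH62]). It can be computed in polynomial time.

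The next proof rounds one binary digit at a time, as in [BS84, LSV86]. Versions of this for assignments appear in [BRS22] and [AS26, Theorem A.3]. Choosing signs to make the bound strict is an idea from [Doe00].

LEMMA 3.1. *For every totally unimodular $A$ and every fractional coloring $X$ there is a coloring $Z$ with $\|A(X-Z)\|<c-1$. For rational $X$ it can be found in polynomial time.*

*Proof.* Let $\lambda,\mu$ be the least integers with $2^\lambda>2mc$ and $2^\mu>n2^\lambda$. Round the partial sums of each row of $X$ down to multiples of $2^{-\mu}$. This gives a fractional coloring $X_\mu$ with $\|A(X-X_\mu)\|\le n2^{-\mu}<2^{-\lambda}$.

For $\nu=\mu,\dots,1$, suppose that $X_\nu$ is a fractional coloring and $2^\nu X_\nu$ is integral. Each row of $2^\nu X_\nu$ has an even number of odd entries. Split them into pairs. For colors $d<d'$, let $\chi_{dd'}$ be a balanced signing of the set of those $j\in[n]$ for which entry $d$ is paired with entry $d'$. Form $\Delta_\nu\in\mathbb Z^{n\times c}$ by adding each $\chi_{dd'}$ to column $d$ and subtracting it from column $d'$.

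Then $\Delta_\nu$ is $\pm1$ at the odd entries and $0$ elsewhere, its rows sum to zero, and $\|A\Delta_\nu\|\le c-1$. For either sign $\sigma_\nu$,
$$X_{\nu-1}:=X_\nu+\sigma_\nu2^{-\nu}\Delta_\nu$$
is a fractional coloring and $2^{\nu-1}X_{\nu-1}$ is integral. Put $Z:=X_0$.

For $\nu>\lambda$ choose $\sigma_\nu$ arbitrarily. Before step $\lambda$, call all triples $(i,d,s)\in[m]\times[c]\times\{-1,1\}$ alive. In each step $\nu\le\lambda$, choose $\sigma_\nu$ so that $s\sigma_\nu(A\Delta_\nu)_{id}>0$ holds for at most half of the living triples, and keep only those alive. As $2^\lambda>2mc$, none survives. So for each triple some step $\nu\le\lambda$ makes a non-positive contribution to $s(A(Z-X))_{id}$. Hence
$$s(A(Z-X))_{id}<2^{-\lambda}+(c-1)(1-2^{-\lambda})\le c-1.\qquad∎$$

**3.2 The algorithm.** Put $B:=AP$. For $t\ge0$, let $Q_t$ be the polytope of fractional colorings $X$ with
$$\lceil B-t\rceil\le AX\le\lfloor B+t\rfloor.$$

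(i) List all numbers $|B_{id}-z|$ with $z\in\mathbb Z$ that are less than $c-1$.

(ii) Find the least listed $t$ with $Q_t\ne\emptyset$, and a point $X\in Q_t$.

(iii) Round $X$ to a coloring $Z$ by Lemma 3.1.

**3.3 Correctness.** Let $Z^*$ be an optimal coloring and $t^*$ its error. By Lemma 3.1, $t^*<c-1$. Since $AZ^*$ is integral, $t^*$ is listed and $Z^*\in Q_{t^*}$. Thus $t$ exists and $t\le t^*$.

Each entry of $AZ$ differs from that of $AX$ by less than $c-1$. Both $AZ$ and the bounds defining $Q_t$ are integral, so
$$\lceil B-t\rceil-(c-2)\le AZ\le\lfloor B+t\rfloor+(c-2).$$
Therefore $Z$ has error at most $t^*+c-2$.

**3.4 Complexity.** The list has at most $2mc^2$ members, and $Q_t$ grows with $t$. Step (ii) is a binary search solving $O(\log(mc))$ linear programs. Step (iii) computes $O(c^2\log(mnc))$ balanced signings. This proves Theorem 1.1.

## 4 The Worst Case

**4.1 Grids and trees.** Let $k\ge1$ and $N\ge2$. The *grid* has vertex set $V:=[N]^k$. It has an arc of *direction* $d\in[k]$ from $u$ to $v$ whenever $v$ arises from $u$ by increasing coordinate $d$ by one. There are
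$$T:=N^k\ \text{ vertices}\qquad\text{and}\qquad L:=k(N-1)N^{k-1}\ \text{ arcs}.$$
Enumerate the arcs as $(u_\ell,v_\ell)$, $\ell\in[L]$, and let $d_\ell$ be the direction of the $\ell$-th arc.

LEMMA 4.1. *For each $\ell\in[L]$ there is a set $W_\ell\subseteq V$ such that $(u_\ell,v_\ell)$ is the only arc leaving $W_\ell$, and no arc of direction $d_\ell$ enters $W_\ell$.*

*Proof.* Let $d:=d_\ell$ and $s(w):=\sum_{i\ne d}w_i$. Let $W'$ consist of all $w$ with $s(w)>s(u_\ell)$. Let $W''$ consist of $u_\ell$ and the vertices obtained from it by decreasing coordinate $d$. Put $W_\ell:=W'\cup W''$.

No arc leaves $W'$. An arc that starts in $W''$ and has a direction other than $d$ ends in $W'$. An arc of direction $d$ that starts in $W''$ stays there unless it is $(u_\ell,v_\ell)$, and $v_\ell\notin W_\ell$. Finally, no arc of direction $d$ enters $W'$ or $W''$. ∎

Let $K$ be a positive integer. A *tree* is a complete $K$-ary tree of depth $L$ whose *nodes* are closed real intervals of positive length. The children of a node $x$ are pairwise disjoint and lie in its interior $x^\circ$.

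Each tree is either *forward* or *backward*. In a forward tree, $\alpha(x)$ denotes the left and $\omega(x)$ the right endpoint of $x$. In a backward tree the roles are exchanged. A *double tree* consists of a backward tree and a forward tree lying entirely to its right.

Suppose one or more double trees are given, with all roots pairwise disjoint. A *time* is an endpoint of a non-root node. As points take the pairs $(w,t)$ of a vertex and a time. Order them lexicographically, using an order of $V$ in which all arcs point forward. For $W\subseteq V$ and a real interval $I$, write $W\times I$ for the set of points $(w,t)$ with $w\in W$ and $t\in I$. It is a union of at most $|W|$ segments.

Each node $x$ of depth $\ell\ge1$ has a *tree job*
$$(u_\ell,\alpha(x))\longrightarrow(v_\ell,\omega(x)).$$
We say that the node and its job have direction $d_\ell$.

LEMMA 4.2. *(i) Let $x$ be a node of depth $\ell-1$, where $\ell\in[L]$. The tree jobs leaving $W_\ell\times x^\circ$ are those of the children of $x$. No tree job of direction $d_\ell$ enters this set.*

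*(ii) In a double tree, let $t^-$ and $t^+$ be interior to a leaf of the backward and of the forward tree, respectively. The tree jobs leaving $V\times(t^-,t^+)$ are those of the $2L$ non-root nodes containing $t^-$ or $t^+$. No tree job enters this set.*

*Proof.* The proper descendants of $x$ have both endpoints in $x^\circ$, and all other nodes have neither. So (i) follows from Lemma 4.1.

A node containing neither $t^-$ nor $t^+$ has both or neither of its endpoints in $(t^-,t^+)$. If a node $x$ contains one of them, then $\alpha(x)$ lies in $(t^-,t^+)$ and $\omega(x)$ does not. This gives (ii). ∎

**4.2 The lower bound.**

*Proof of Theorem 1.3.* The upper bound is Lemma 3.1. For the lower bound take $k:=c-1$ and the colors $0,1,\dots,k$. Let $0<\delta<1$ and $K>2cT/\delta$. Use one double tree and only its tree jobs. Let $P$ give a job of direction $d$ weight $\delta$ on color $d$ and weight $1-\delta$ on color $0$. Let $Z$ be an optimal coloring and $D<c$ its error.

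Let $x$ be a node of depth $\ell-1<L$, and put $S:=W_\ell\times x^\circ$. By Lemma 4.2(i), $f_{d_\ell}(P,S)=\delta K$. By Lemma 2.1, $f_{d_\ell}(Z,S)\ge\delta K-2TD>0$. Hence the job of some child of $x$ has color $d_\ell$.

Follow such children from both roots down to leaves, and choose $t^-,t^+$ interior to these leaves. For $S:=V\times(t^-,t^+)$, Lemma 4.2(ii) gives $f_0(P,S)=2L(1-\delta)$ and $f_0(Z,S)=0$. Therefore
$$D\ge(1-\delta)\frac LT=(1-\delta)\Big(1-\frac1N\Big)(c-1).$$
This exceeds $c-1-\varepsilon$ for small $\delta$ and large $N$. ∎

## 5 Hardness

We now prove Theorem 1.2. Each level of a tree will belong to an item of a selection problem. A coloring of small error selects items, and the argument of Section 4 applies to every tree whose levels all belong to selected items.

**5.1 Transversals.** Let $\Gamma$ be a graph whose vertices, called *items*, are partitioned into cliques of size $q$, called *parts*. A *transversal* contains exactly one item of each part. The following lemma is a standard consequence of the hardness of label cover. A similar clique problem was used for vector scheduling in [CK04].

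LEMMA 5.1. *For every $L\ge2$ there is a $q\ge L$ such that it is NP-hard to distinguish the following cases.*

*(Yes) Some transversal of $\Gamma$ is an independent set.*

*(No) Every transversal of $\Gamma$ contains a clique of size $L$.*

*Proof.* A label cover instance consists of a bipartite graph $(U,U',E)$ and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. A labeling assigns labels $a_u\in\Sigma$ to $u\in U$ and $a_v\in\Sigma'$ to $v\in U'$. It satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$. By the PCP theorem [AS98, ALM+98] and parallel repetition [Raz98], for each $\gamma>0$ there are finite $\Sigma,\Sigma'$ such that it is NP-hard to distinguish instances where all edges can be satisfied from instances where no labeling satisfies more than a fraction $\gamma$ of them.

Take $\gamma:=1/L$. By duplicating labels we may assume $q:=|\Sigma|\ge L$. The items are the pairs $(u,a)\in U\times\Sigma$, and the parts are the sets $\{u\}\times\Sigma$. Items $(u,a)$ and $(\tilde u,\tilde a)$ of different parts are adjacent if $\pi_{uv}(a)\ne\pi_{\tilde uv}(\tilde a)$ for some common neighbor $v$.

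A labeling that satisfies all edges gives an independent transversal. Now suppose a transversal $\{(u,a_u)\}$ contains no clique of size $L$. Then at each $v\in U'$ the labels $\pi_{uv}(a_u)$ take at most $L-1$ values. Giving each $v$ the most frequent value satisfies at least a fraction $\frac1{L-1}>\gamma$ of the edges. ∎

**5.2 The instance.** Put $k:=c-2$ and call the colors $0,*,1,\dots,k$. Use the grid with $N:=2k+1$. Then $L\ge2$ and
$$L-1-(k-1)(T+1)=(k+1)N^{k-1}-k>0,$$
that is,
$$\frac{L-1}{T+1}>c-3.\tag{5.1}$$
Let $\Gamma$ and $q$ be as in Lemma 5.1 for this $L$, and put
$$K:=qc\,(2T+4L+10).$$

For each clique of size $L$ in $\Gamma$, fix an enumeration $b_1,\dots,b_L$ of its items and take one double tree, with all roots pairwise disjoint. The nodes of depth $\ell$ in this double tree *belong to* $b_\ell$. A *family* is the set of the $K$ children of a node.

An item occupies at most one level of each tree. So the families belonging to an item $b$ have disjoint parents, and we can enumerate them from left to right as $F_1,\dots,F_M$. Here $M=M(b)\ge1$, because the part of $b$ is a clique of size $q\ge L$.

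*Points.* We use the following points, in this order.

- Two points $s_\Pi,s'_\Pi$ for each part $\Pi$.
- For each item $b$ in turn, its own points $r_1,\dots,r_{M-1},\ p_1,\dots,p_M,\ p'_1,\dots,p'_M$. For $b\in\Pi$ we also write $r_0:=s_\Pi$ and $r_M:=s'_\Pi$.
- The pairs $(w,t)$ with $w\in V\cup\{h\}$ and $t$ a time, ordered as in Section 4. Here $h$ is a new vertex preceding all of $V$.

*Jobs.* Every job has a first and a second color. Let $x$ be a node of depth $\ell$ in the family $F_g$ of item $b$, and write $(u,v,d):=(u_\ell,v_\ell,d_\ell)$. Then $x$ has the following eight jobs, where the points $r,p,p'$ are those of $b$.

| type | name | from | to | first color | second color |
|---|---|---|---|---|---|
| 1 | tree job | $(u,\alpha(x))$ | $(v,\omega(x))$ | $d$ | $0$ |
| 2 | supply | $(h,\alpha(x))$ | $(u,\alpha(x))$ | $*$ | $0$ |
| 3 | supply | $(h,\omega(x))$ | $(v,\omega(x))$ | $0$ | $*$ |
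| 4 | link | $p_g$ | $(u,\alpha(x))$ | $d$ | $*$ |
| 5 | link | $p'_g$ | $(v,\omega(x))$ | $*$ | $d$ |
| 6 | twin | $p_g$ | $p'_g$ | $0$ | $d$ |
| 7 | feeder | $r_{g-1}$ | $p_g$ | $0$ | $*$ |
| 8 | feeder | $r_g$ | $p'_g$ | $*$ | $0$ |

In addition, for any two consecutive times $t<t'$ of the same tree there is a *storage job* from $(h,t)$ to $(h,t')$. Its first and second colors are $0,*$ in a forward tree and $*,0$ in a backward tree.

Every job ends later than it starts, so the jobs define an interval matrix $A$. For fixed $c$ the numbers $L,q,K$ are constants, and $A$ can be built in polynomial time.

As in [EIS76], one color records a choice by occupying jobs that another color could use. For a selected item, color $0$ takes many twins in each family, and this pushes color $d$ onto the tree jobs.

*Weights.* Call a real vector $y$, indexed by the items, *normalized* if it sums to one on each part. Given such a $y$, the *value* of each of the eight jobs of a node belonging to $b$ is $y_b$. The value of the storage job from $(h,t)$ to $(h,t')$ is the sum of $y_b$ over the items $b$ of the non-root nodes containing $[t,t']$.

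Let $X(y)$ give a job of value $\theta$ weight $\theta$ on its first color and weight $1-\theta$ on its second. This is a fractional coloring provided that $y\ge0$ and $y$ sums to at most one on every clique of size $L$. Since $q\ge L$, we may define
$$P:=X(\tfrac1q\mathbf 1).$$

**5.3 Exact solutions.**

LEMMA 5.2. *The matrix $AX(y)$ is the same for all normalized $y$. In particular, $AP$ is integral, and $\operatorname{lindisc}(A,P)=0$ in the Yes case.*

*Proof.* By Lemma 2.1(i) it suffices to show that the vector of outflows at each point does not depend on $y$. Let $\mathbf e_i$ be the unit vector of color $i$. Up to a constant, a job with colors $i,i'$ and value $\theta$ has weight vector $\theta(\mathbf e_i-\mathbf e_{i'})$. The jobs of a node $x$ belonging to $b$ therefore contribute $y_b$ times
$$\begin{aligned}
(\mathbf e_d-\mathbf e_0)-(\mathbf e_*-\mathbf e_0)-(\mathbf e_d-\mathbf e_*)&=0&&\text{at }(u,\alpha(x)),\\
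-(\mathbf e_d-\mathbf e_0)-(\mathbf e_0-\mathbf e_*)-(\mathbf e_*-\mathbf e_d)&=0&&\text{at }(v,\omega(x)),\\
(\mathbf e_d-\mathbf e_*)+(\mathbf e_0-\mathbf e_d)-(\mathbf e_0-\mathbf e_*)&=0&&\text{at }p_g,\\
(\mathbf e_*-\mathbf e_d)-(\mathbf e_0-\mathbf e_d)-(\mathbf e_*-\mathbf e_0)&=0&&\text{at }p'_g.
\end{aligned}$$
At $r_g$ with $0<g<M$, the $K$ jobs of type 8 cancel the $K$ jobs of type 7. At $s_\Pi$ and $s'_\Pi$ the contribution is $\pm K\sum_{b\in\Pi}y_b(\mathbf e_0-\mathbf e_*)$, which is constant.

At $(h,t)$, the value of the outgoing storage job minus that of the incoming one is $y_b$ if $t$ is the left endpoint of $x$, and $-y_b$ if it is the right endpoint. A missing storage job counts as having value $0$. In both kinds of trees, the storage jobs thus contribute $y_b(\mathbf e_0-\mathbf e_*)$ at $(h,\alpha(x))$ and the negative of this at $(h,\omega(x))$. This cancels the jobs of types 2 and 3. No job touches any other point.

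Now let $y$ be the indicator vector of a transversal. Then $X(y)$ is an integral matrix, so $AP=AX(y)$ is integral. If the transversal is independent, then $X(y)$ is a coloring, and its error is $0$. ∎

**5.4 Large errors.** Suppose that $Z$ is a coloring with error $D\le c-3$. We use Lemma 2.1(ii) throughout.

LEMMA 5.3. *There is a transversal such that, in every family belonging to one of its items, at least $K/q-10D$ twins have color $0$.*

*Proof.* The points $(w,t)$ with $w\in V\cup\{h\}$ form a segment. No job leaves it, and the jobs entering it are the links. Since $P$ gives the links no weight on color $0$,
$$\text{at most }2D\text{ links have color }0.\tag{5.2}$$

For each part $\Pi$ we have $f_0(P,\{s_\Pi\})=K$. The jobs at $s_\Pi$ are the type 7 jobs of the first families of the $q$ items of $\Pi$. So for some $b\in\Pi$, at least $(K-2D)/q$ type 7 jobs of its family $F_1$ have color $0$. Select such an item from each part.

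Let $b$ be selected and $g\in[M]$. Among the points of $b$, consider
$$S:=\{r_1,\dots,r_{g-1}\}\cup\{p_1,\dots,p_g\}\cup\{p'_1,\dots,p'_{g-1}\}.$$
The jobs entering $S$ are the type 7 jobs of $F_1$. The jobs leaving $S$ are the twins of $F_g$ and some links. Hence $f_0(P,S)=K/q-K/q=0$, and so $f_0(Z,S)\ge-6D$. By (5.2), the number of twins of $F_g$ with color $0$ is at least
$$\frac{K-2D}q-8D\ge\frac Kq-10D.\qquad∎$$

Fix this transversal and call its items *selected*.

LEMMA 5.4. *Every family of direction $d$ that belongs to a selected item contains a node whose tree job has color $d$.*

*Proof.* Let $F$ be such a family, $\ell$ its depth and $x$ its parent. For any family $F'$, write $p(F')$ and $p'(F')$ for the start and the end of its twins. Let $S$ consist of

- the set $W_\ell\times x^\circ$,
- the point $p(F)$,
- the points $p(F')$ and $p'(F')$ for all families $F'$ of descendants of $x$ whose depth $\ell'>\ell$ satisfies $d_{\ell'}=d$ and $u_{\ell'},v_{\ell'}\in W_\ell$.

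For fixed $\ell'$, these families belong to one item and are consecutive among its families. So they contribute at most two segments, and $S$ is a union of at most $T+2L$ segments.

We first find the jobs leaving $S$. Only tree jobs, links and twins can start in $S$. All links that start in $S$ end in $W_\ell\times x^\circ$, and the twins of the families $F'$ above stay in $S$. With Lemma 4.2(i), the jobs leaving $S$ are exactly the $K$ tree jobs and the $K$ twins of $F$.

Next, no job entering $S$ has weight on color $d$ under $P$. Such a job would be a tree job, twin or link of a node of direction $d$. Tree jobs are excluded by Lemma 4.2(i), and every twin that ends in $S$ starts in $S$. Consider a link of a node of direction $d$ that ends in $S$. The node is a proper descendant of $x$, and its arc has an end in $W_\ell$. If the node lies in $F$, the link has type 4, because $v_\ell\notin W_\ell$, and so it starts at $p(F)$. Otherwise Lemma 4.1 shows that both ends of the arc lie in $W_\ell$, and again the link starts in $S$.

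It follows that
$$f_d(P,S)=K\cdot\tfrac1q+K\cdot(1-\tfrac1q)=K.$$
Hence at least $K-2D(T+2L)$ of the tree jobs and twins of $F$ have color $d$. By Lemma 5.3, at most $K-K/q+10D$ of these are twins. The number of tree jobs of $F$ with color $d$ is therefore at least
$$\frac Kq-D(2T+4L+10)>0.\qquad∎$$

*Proof of Theorem 1.2.* Each row of $P$ has at most two non-zero entries. By Lemma 5.2, $AP$ is integral and the optimal error is $0$ in the Yes case. As all errors are integers, it remains to exclude a coloring $Z$ with error $D\le c-3$ in the No case.

Suppose $Z$ exists. The selected items contain a clique of size $L$, and Lemma 5.4 applies to every family in the double tree of this clique. So each of its two trees has a path from the root to a leaf on which no tree job has color $0$. Choose $t^-$ and $t^+$ interior to these leaves, and put
$$S:=(V\cup\{h\})\times(t^-,t^+).$$
This is a union of at most $T+1$ segments.

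By Lemma 4.2(ii), the $2L$ tree jobs of the two paths leave $S$, and no other tree job enters or leaves it. Supply jobs start and end at the same time, so they neither enter nor leave. Twins and feeders do not touch $S$. Links can only enter $S$, and $P$ gives them no weight on color $0$. Finally, one storage job of the forward tree leaves $S$, and one of the backward tree enters it. Both have value $L/q$ under $P$. Thus
$$f_0(P,S)=2L\Big(1-\frac1q\Big)+\frac Lq-\Big(1-\frac Lq\Big)=2L-1.$$

Under $Z$, the only job leaving $S$ that can have color $0$ is the storage job. So $f_0(Z,S)\le1$. Lemma 2.1 gives $2(T+1)D\ge2L-2$, and (5.1) yields $D>c-3$. This contradiction proves the theorem. ∎

## References

- [AHL+11] A. Antoniadis, F. Hüffner, P. Lenzner, C. Moldenhauer, and A. Souza. Balanced interval coloring. In *Proc. STACS*, 2011. arXiv:1012.3932.
- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.
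- [AS98] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *J. ACM*, 45:70–122, 1998.
- [AS26] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
- [BH05] T. Bohman and R. Holzman. Linear versus hereditary discrepancy. *Combinatorica*, 25:39–47, 2005.
- [BKV26] S. Balasubramanian, B. Kalyanasundaram, and M. Velauthapillai. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190, 2026.
- [BRS22] N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *Proc. STOC*, 2022.
- [BS84] J. Beck and J. Spencer. Integral approximation sequences. *Math. Programming*, 30:88–98, 1984.
- [BT78] S. Baum and L. E. Trotter, Jr. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, pages 15–23. Springer, 1978.
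- [CK04] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 33:837–851, 2004.
- [DGM12] C. Dürr, F. Guíñez, and M. Matamala. Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard. *SIAM J. Discrete Math.*, 26:330–352, 2012.
- [Doe00] B. Doerr. Linear and hereditary discrepancy. *Combin. Probab. Comput.*, 9:349–354, 2000.
- [Doe01] B. Doerr. Lattice approximation and linear discrepancy of totally unimodular matrices. In *Proc. SODA*, 2001.
- [DS03] B. Doerr and A. Srivastav. Multicolour discrepancies. *Combin. Probab. Comput.*, 12:365–399, 2003.
- [EIS76] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.*, 5:691–703, 1976.
- [GH62] A. Ghouila-Houri. Caractérisation des matrices totalement unimodulaires. *C. R. Acad. Sci. Paris*, 254:1192–1194, 1962.
- [HK56] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press, 1956.
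- [LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *Europ. J. Combin.*, 7:151–160, 1986.
- [Mat99] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27:763–803, 1998.
- [Tij80] R. Tijdeman. The chairman assignment problem. *Discrete Math.*, 32:323–330, 1980.
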